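\documentclass[leqno, 11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\BKE}{\mathit{S5BKE}}
\newcommand{\St}{\mathit{St}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Alg}{\mathcal{C}}

\begin{document}

\title{The collapsing problem for belief, knowledge and evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In their logic $\BKE$, Lewitzka and Pinto model belief and knowledge by filters of propositions, in order to prevent a collapse of knowledge into evidence that the axioms do not imply. We study when accessibility relations really produce such a collapse. They never do if knowledge is negatively introspective. But two familiar principles suffice: Stalnaker's \textit{`to believe is to believe that one knows'} and an unrestricted form of Williamson's anti-luminosity. The resulting logic collapses on all its Kripke frames but does not prove the collapse. It is decidable and weakly complete for full frames, i.e.\ filter frames in which every set of worlds is a proposition. For extensions of $\BKE$ containing Stalnaker's three interaction axioms, we obtain an exact criterion: such a logic collapses on Kripke frames iff it proves anti-luminosity. The problem whether a formula added to these three axioms causes a collapse is NP-complete for Kripke frames, $\Sigma^0_1$-complete for the calculus, and equivalent to second-order validity for full frames.
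\end{abstract}

\section{Introduction}

Our aim is to find out when knowledge collapses into evidence, and how the answer depends on the way in which belief and knowledge are modeled.

Whenever several epistemic concepts are combined, plausible axioms may erase the difference between them (see, e.g.\ \cite{hoek} for belief and knowledge). Which axioms do so? And if the difference disappears in all possible worlds models, is this the fault of the axioms or of the models?

Lewitzka and Pinto \cite{lewpin} raise the second question for their system $\BKE$. It has operators $K$ and $B$ for knowledge and belief, and an $S5$ operator $\square$ for evidence that ranges over all worlds. What is evident is known and what is known is believed, but the implication
\begin{equation}\label{col}
K\varphi\rightarrow\square\varphi
\end{equation}
is meant to fail. In their frames, each world carries a filter of known propositions and a filter of believed propositions. Their reason for this choice is what they call the \textit{collapsing problem} \cite[Remark 3.12]{lewpin}: after stronger axioms have been added, accessibility relations may validate \eqref{col} although it is not derivable. We call such a collapse \textit{spurious}. Their example, knowledge with the $S5$ axioms, does not actually produce one, since an equivalence relation need not be universal. We shall see that their concern is nevertheless justified.\\

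Consider the following principles, where $\Diamond$ is the dual of $\square$:
\begin{itemize}
\item[] (KK) $K\varphi\rightarrow KK\varphi$ (positive introspection of knowledge)
\item[] (K5) $\neg K\varphi\rightarrow K\neg K\varphi$ (negative introspection of knowledge)
\item[] (SB) $B\varphi\rightarrow BK\varphi$ (strong belief)
\item[] (PI) $B\varphi\rightarrow KB\varphi$ (positive introspection of belief)
\item[] (NI) $\neg B\varphi\rightarrow K\neg B\varphi$ (negative introspection of belief)
\item[] (AL) $\square(\varphi\rightarrow K\varphi)\rightarrow(\square\varphi\vee\square\neg\varphi)$ (anti-luminosity)
\item[] (H) $\Diamond(K\varphi\vee K\neg\varphi)$ (every question could be settled)
\end{itemize}
The interaction axioms (SB), (PI) and (NI) belong to Stalnaker's logic of knowledge and belief \cite{sta}, which also contains (KK). A proposition is \textit{luminous} if it is known wherever it is true. Thus (AL) is an unrestricted form of Williamson's thesis \cite[Chapter 4]{wil} that only trivial conditions are luminous.\footnote{We do not defend these principles here. Williamson's thesis concerns being in a position to know and is stated more cautiously. Also, (AL) and (PI) together make belief independent of the world, which is why we treat (SB) and (AL) without introspection as well.} Principle (H) is a version of Hilbert's \textit{`there is no ignorabimus'}.

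Suppose belief is given by an accessibility relation. By (SB), the set of worlds compatible with the agent's beliefs is a luminous proposition. It is not empty, so by (AL) it contains all worlds. Hence the agent believes, and knows, only what is evident. This seems to refute the combination of the two principles. However, the argument has a hidden premise:
\begin{equation}\label{hidden}
\text{``There is a strongest proposition that the agent believes.''}
\end{equation}
Accessibility relations build \eqref{hidden} into the semantics, and filters do not. Call a frame \textit{full} if every set of worlds is a proposition. We prove the following results about extensions of $\BKE$.

\begin{enumerate}
\item The collapse caused by (SB) and (AL) is spurious. Their logic, with or without the pair (PI), (NI), is decidable and weakly complete for full frames. In both cases, (AL) adds no $\square$-free theorem at all (Theorems \ref{complete} and \ref{conservative}).
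\item A logic containing (SB), (PI) and (NI) collapses on relational frames if and only if it proves (AL), whatever its other axioms are (Theorem \ref{criterion}). A logic containing (K5), or both (KK) and (NI), has no spurious collapse (Corollary \ref{introspective}).
\item The principles (SB), (AL) and (H) cause a spurious collapse even on full frames. Among all logics obtained from (SB), (PI), (NI) by adding implications between strings of operators, and possibly (AL), exactly two collapse spuriously on relational frames (Theorems \ref{fitch} and \ref{two}).
\item Over (SB), (PI), (NI), the problem whether one more axiom causes a collapse is NP-complete for relational frames, $\Sigma^0_1$-complete for derivability, and equivalent to second-order validity for full frames. We also determine the three complexities over $\BKE$ itself and over three systems with introspective knowledge (Theorem \ref{complexity}).
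\end{enumerate}

Full frames are normal neighbourhood frames. Logics that are complete for such frames but not for Kripke frames go back to Gabbay \cite{gab}. The standard natural example is the provability logic $\mathit{GLB}$ \cite{bbi, hollit}. We know of no earlier example made of principles of belief and knowledge, although Ding \cite{ding} shows that Kripke semantics imposes an unwanted principle on belief once propositional quantifiers are present.

Our constructions build on Makinson's recession frame \cite{mak}. This frame and its algebra of finite and cofinite sets underlie incompleteness theorems of Thomason \cite{tho74}, van Benthem \cite{ben} and Blok \cite{blok}. The first part of (iii) is a close relative of van Benthem's example, whose axioms include counterparts of (AL) and (H). For incompleteness with respect to neighbourhood frames and complete algebras, see \cite{ger, lit}. As for (iv), it is undecidable whether a bimodal axiom is consistent \cite{tho82}, and Chagrov showed that it is undecidable whether a unimodal formula axiomatizes a given consistent tabular logic (see \cite{chazak}, and \cite{tak} for recent work). We use Thomason's reduction of second-order logic to modal logic \cite{tho75}. The additional difficulty here is that every variable-free formula denotes $0$ or $1$. So the coding has to be recovered, by one fixed formula, from an arbitrary counterexample to \eqref{col}.

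\section{Language and calculus}

Formulas are built from variables $x_0,x_1,\dots$ by means of $\neg,\rightarrow,\square,K,B$. We put $\Diamond:=\neg\square\neg$, $\hK:=\neg K\neg$ and $\hB:=\neg B\neg$. The axioms of $\BKE$ \cite{lewpin} are the instances of classical tautologies, the distribution schemes for $\square$, $K$ and $B$, and
\begin{gather*}
\square\varphi\rightarrow\square\square\varphi,\qquad \neg\square\varphi\rightarrow\square\neg\square\varphi,\qquad \square\varphi\rightarrow K\varphi,\\
K\varphi\rightarrow\varphi,\qquad K\varphi\rightarrow B\varphi,\qquad \neg B\bot.
\end{gather*}
One may apply modus ponens, and one may infer $\square\varphi$ for any axiom $\varphi$.

\begin{definition}
A logic is the set of theorems of a system $\BKE+\varGamma$, obtained by taking all substitution instances of the formulas in $\varGamma$ as further axioms. A logic collapses provably if it contains the scheme \eqref{col}.
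\end{definition}

In particular, the inconsistent logic collapses provably. We name the following logics after Stalnaker and Williamson. Note that (KK) is not an axiom of $\St$.
\begin{align*}
\St&:=\BKE+\text{(SB)}+\text{(PI)}+\text{(NI)}, & \SW_1&:=\St+\text{(AL)},\\
\SW_0&:=\BKE+\text{(SB)}+\text{(AL)}, & \SW_2&:=\SW_1+\text{(H)}.
\end{align*}

\section{Semantics}

The next definition is an equivalent form of \cite[Definition 3.1]{lewpin}. Since we are concerned with validity, we omit designated ultrafilters and designated worlds.

\begin{definition}
A model $\M$ is a Boolean algebra with $0\neq 1$ and operations $\square,K,B$ such that
\begin{enumerate}
\item $\square 1=1$, and $\square a=0$ for $a\neq 1$,
\item $K$ and $B$ preserve $1$ and $\wedge$, $B0=0$, and $Ka\le a\wedge Ba$ for all $a$.
\end{enumerate}
A formula is valid in $\M$ if it has value $1$ under every assignment. An element $a$ is luminous if $a\le Ka$. It is a witness if $a\neq 1$ and $Ka\neq 0$.
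\end{definition}

The operations $\hK$ and $\hB$ preserve $0$ and $\vee$, and $\square\le K\le B\le\hB\le\hK\le\Diamond$ holds pointwise. A model validates (AL) iff $0$ and $1$ are its only luminous elements. It validates (H) iff $Ka\vee K\neg a\neq 0$ for all $a$. It refutes \eqref{col} iff it has a witness.

\begin{fact}\label{algebraic}
A formula belongs to a logic $L$ iff it is valid in all models that validate $L$.
\end{fact}

For $\BKE$ this is given by \cite[Theorems 3.4 and 3.8]{lewpin}. The same proof works for every $L$. Each element of the model constructed there is the class of a formula, so that model validates the added schemes by necessitation of axioms.

\begin{definition}[\cite{lewpin}]
A frame $(W,P,E_K,E_B)$ consists of a non-empty set $W$, a field $P$ of subsets of $W$, called propositions, and proper filters $E_K(w)\subseteq E_B(w)$ on $P$ for each $w\in W$. Every member of $E_K(w)$ must contain $w$, and $P$ must be closed under
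\begin{equation*}
KA:=\{w\mid A\in E_K(w)\}\quad\text{and}\quad BA:=\{w\mid A\in E_B(w)\}.
\end{equation*}
\end{definition}

Then $P$ is a model, and validity in the frame means validity in $P$. Conversely, a model that is a field of sets comes from a frame: put $E_K(w):=\{A\mid w\in KA\}$, and likewise for $B$.

\begin{definition}
A frame is full if $P=Pow(W)$. It is relational if it is full and all filters $E_K(w)$, $E_B(w)$ are principal. A logic collapses on full (relational) frames if \eqref{col} is valid in every full (relational) frame that validates the logic. Such a collapse is spurious if the logic does not collapse provably.
\end{definition}

Relational frames are just Kripke frames: the generators $R(w)$ of $E_K(w)$ and $S(w)$ of $E_B(w)$ are the sets of worlds accessible from $w$. Equivalently, they are the full frames in which $\hK$ and $\hB$ preserve arbitrary unions. A provable collapse implies a collapse on full frames, and this implies a collapse on relational frames. A logic with a spurious collapse is incomplete for the frames in question.

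\begin{lemma}\label{twovalued}
In a model of $\SW_1$, we have $Ba\in\{0,1\}$, and $Ba=1$ iff $Ka\neq 0$. Such a model validates (H) iff $\hB a\le Ba$ for all $a$.
\end{lemma}

\begin{proof}
$Ba$ is luminous by (PI), so it is $0$ or $1$. If $Ka\neq 0$, then $Ba\neq 0$. If $Ba=1$, then $BKa=1$ by (SB), so $Ka\neq 0$. Hence (H) says that $Ba\vee B\neg a=1$.
\end{proof}

\section{Collapse on relational frames}

We need two relational frames on $\{0,1\}$. In $\F_1$, both relations are the identity. In $\F_2$, we have $R(0)=\{0,1\}$ and $R(1)=S(0)=S(1)=\{1\}$. In both frames, $\{1\}$ is a witness.

\begin{lemma}\label{small}
Suppose $\M$ validates (NI) or (K5) and has a luminous element $a\notin\{0,1\}$. Then the algebra of $\F_1$ or that of $\F_2$ embeds into $\M$.
\end{lemma}

\begin{proof}
Suppose first that $\neg a$ is luminous too. Then $a=Ka\le Ba$ and $\neg a=K\neg a\le B\neg a$. As $Ba\wedge B\neg a=0$, both inequalities are equalities. So $\{0,a,\neg a,1\}$ is a copy of the algebra of $\F_1$. Under (K5) this case always applies, since $\neg a=\neg Ka$.

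Now suppose that (NI) holds and $\neg a$ is not luminous. Since $\neg Ba$ is luminous and $a\le Ba$, we get $a<Ba$. Thus $c:=a\vee\neg Ba$ differs from $1$. As a join of luminous elements, $c$ is luminous. We have $Bc\ge Ba$ and $Bc\ge Kc=c\ge\neg Ba$, so $Bc=1$. It follows that $c\neq 0$ and $K\neg c=B\neg c=0$. So $\{0,c,\neg c,1\}$ is a copy of the algebra of $\F_2$.
\end{proof}

\begin{theorem}[Collapse criterion]\label{criterion}
For every logic $L\supseteq\St$, the following are equivalent.
\begin{enumerate}
\item $L$ collapses on relational frames.
\item Neither $\F_1$ nor $\F_2$ validates $L$.
\item $L$ contains (AL).
\end{enumerate}
Moreover, $\SW_0$ collapses on relational frames.
\end{theorem}

\begin{proof}
(i) implies (ii) because both frames have a witness. If (iii) fails, then by Fact \ref{algebraic} some model of $L$ has a luminous element other than $0$ and $1$. Validity passes to subalgebras, so (ii) fails by Lemma \ref{small}.

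Finally, let a relational frame validate (SB) and (AL), and let $w\in W$. From $S(w)\in E_B(w)$ we get $K(S(w))\in E_B(w)$, i.e.\ $S(w)\subseteq K(S(w))$. As $S(w)\neq\varnothing$, (AL) gives $S(w)=W$. Hence $R(w)=W$ for all $w$, and \eqref{col} is valid. This proves the last assertion, and also that (iii) implies (i).
\end{proof}

\begin{corollary}\label{introspective}
Let $L$ contain (K5), or both (KK) and (NI). Then each of the three kinds of collapse holds for $L$ iff neither $\F_1$ nor $\F_2$ validates $L$. In particular, $L$ has no spurious collapse.
\end{corollary}

\begin{proof}
If one of the two frames validates $L$, there is no collapse of any kind. Conversely, if $L$ does not collapse provably, then some model of $L$ has a witness $a$. We have $Ka\notin\{0,1\}$. Under (KK) the element $Ka$ is luminous, and under (K5) its complement is. Now apply Lemma \ref{small}.
\end{proof}

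\section{Completeness}

We construct frames in which knowledge loses one level at each iteration, while belief depends only on what holds at all sufficiently high levels. A set $Z$ is \textit{closed} under a relation $R$ if $R(x)\subseteq Z$ for all $x\in Z$. Intervals are taken in $\omega$.

\begin{definition}
A base $(X,Q,R,S)$ is a non-empty set $X$ with binary relations $S\subseteq R\subseteq Q$ such that
\begin{itemize}
\item $R$ is reflexive,
\item each $S(x)$ is non-empty and closed under $R$,
\item only $\varnothing$ and $X$ are closed under $Q$.
\end{itemize}
The base is uniform if $S(x)$ does not depend on $x$. It is pointed if there is $d\in X$ with $S(x)=\{d\}$ for all $x$.

The recession frame over the base is the full frame on $W:=X\times\omega$ with
\begin{align*}
E_K(x,0)&:=\{A\mid Q(x)\times\omega\subseteq A\},\\
E_K(x,n+1)&:=\{A\mid R(x)\times[n,\infty)\subseteq A\},\\
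E_B(x,n)&:=\{A\mid S(x)\times[k,\infty)\subseteq A\text{ for some }k\}.
\end{align*}
Over a pointed base, the veiled frame is obtained by admitting only those propositions $A$ for which $\{n\mid (d,n)\in A\}$ is finite or cofinite.
\end{definition}

\begin{theorem}[Soundness]\label{sound}
Recession frames validate $\SW_0$, those over uniform bases validate $\SW_1$, and veiled frames validate $\SW_2$. None of these three logics collapses provably.
\end{theorem}

\begin{proof}
The frame conditions hold since $R$ is reflexive, $S(x)\neq\varnothing$ and $S\subseteq R\subseteq Q$. If $S(x)\times[k,\infty)\subseteq A$, then $S(x)\times[k+1,\infty)\subseteq KA$, because $S(x)$ is closed under $R$. This gives (SB).

Let $A\neq\varnothing$ be luminous. If $(x,n+1)\in A$, then $(x,n)\in A$. So $\{x\mid(x,0)\in A\}$ is non-empty. This set is closed under $Q$, hence equal to $X$. Then $A$ includes every $Q(x)\times\omega$, so $A=W$. This gives (AL). If the base is uniform, then $BA\in\{\varnothing,W\}$, which gives (PI) and (NI).

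Let the base be pointed. For any $A$, the set $\{n\ge 1\mid(d,n)\in KA\}$ is upward closed. Thus the propositions of the veiled frame are closed under $K$, and clearly also under $B$ and the Boolean operations. For such a proposition $A$, either $A$ or its complement includes some $\{d\}\times[n,\infty)$. Since $R(d)=\{d\}$, that proposition is known at $(d,n+1)$. This gives (H).

Over the one-element base, $[1,\infty)$ is a witness in the veiled frame, as $K[1,\infty)=[2,\infty)$. So \eqref{col} is not in $\SW_2$.
\end{proof}

For a model $\M$, let $U$ be its set of ultrafilters and put
\begin{equation*}
uR_0v:\Leftrightarrow\{a\mid Ka\in u\}\subseteq v,\qquad uS_0v:\Leftrightarrow\{a\mid Ba\in u\}\subseteq v.
\end{equation*}
Then $R_0$ is reflexive and $\varnothing\neq S_0(u)\subseteq R_0(u)$. A proper filter is the intersection of the ultrafilters above it. Therefore $Ka\in u$ iff $a\in v$ for all $v\in R_0(u)$, and likewise for $B$ and $S_0$. If $\M$ validates (SB), then $S_0(u)$ is closed under $R_0$. Indeed, if $uS_0vR_0v'$ and $Ba\in u$, then $BKa\in u$, so $Ka\in v$ and $a\in v'$.

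\begin{theorem}[Completeness]\label{complete}
$\SW_0$ is the set of formulas valid in all recession frames over finite bases. The same holds for $\SW_1$ with finite uniform bases, and for $\SW_2$ with veiled frames over finite pointed bases. All three logics are decidable.
\end{theorem}

\begin{proof}
Let $\varphi\notin\SW_i$. Choose a model $\M$ of $\SW_i$ and an assignment $\gamma$ with $\gamma(\varphi)\neq 1$. Let $\varSigma$ be the set of subformulas of $\varphi$. For $u\in U$, put
\begin{align*}
\tau(u)&:=\{\psi\in\varSigma\mid\gamma(\psi)\in u\},\\
\rho(u)&:=\{\tau(v)\mid v\text{ is reachable from }u\text{ in finitely many }R_0\text{-steps}\},\\
\delta(u)&:=\{\tau(v)\mid uS_0v\}.
\end{align*}
Let $X$ be the finite set of all triples $\overline{u}:=(\tau(u),\rho(u),\delta(u))$. For its elements $x=(\tau_x,\rho_x,\delta_x)$ and $y=(\tau_y,\rho_y,\delta_y)$, define
\begin{align*}
xQy&:\Leftrightarrow \psi\in\tau_y\text{ whenever }K\psi\in\tau_x,\\
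xRy&:\Leftrightarrow xQy\text{ and }\rho_y\subseteq\rho_x,\\
xSy&:\Leftrightarrow \rho_y\subseteq\delta_x.
\end{align*}
Clearly, $uR_0v$ implies $\overline{u}R\overline{v}$. Also $uS_0v$ implies $\overline{u}S\overline{v}$, since $S_0(u)$ is closed under $R_0$.

We check that this is a base. By the two implications, $R$ is reflexive and $S(x)\neq\varnothing$. By definition, $S(x)$ is closed under $R$. If $\overline{u}Sy$, then $\tau_y\in\rho_y\subseteq\delta(u)\subseteq\rho(u)$. In particular, $\tau_y=\tau(v)$ for some $v\in S_0(u)\subseteq R_0(u)$. So $\overline{u}Ry$, which shows $S\subseteq R$.

Let $Z\subseteq X$ be closed under $Q$. If $\tau_x=\tau_y$, then $xQy$. So membership of $\overline{u}$ in $Z$ depends only on $\tau(u)$. Hence there is a Boolean combination $a$ of the elements $\gamma(\psi)$, $\psi\in\varSigma$, such that $a\in u$ iff $\overline{u}\in Z$. If $a\in u$ and $uR_0v$, then $a\in v$. Thus $a\le Ka$. By (AL), $Z$ is $\varnothing$ or $X$.\footnote{This step is the usual treatment of an induction axiom in a filtration; cf.\ \cite[Lemma 3.7]{ksz}.}

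If $i\ge 1$, then $S_0(u)$ is independent of $u$ by Lemma \ref{twovalued}, so the base is uniform. If $i=2$, then by the same lemma $v:=\{a\mid Ba=1\}$ is an ultrafilter, and $S_0(u)=\{v\}$ for all $u$. The only triple $y$ with $\rho_y\subseteq\{\tau(v)\}$ is $\overline{v}$, so the base is pointed.

Assign to each variable $p$ the set $\{(x,n)\mid p\in\tau_x\}$. If $i=2$, this is a proposition of the veiled frame. We show by induction on $\psi\in\varSigma$ that
\begin{equation*}
(x,n)\vDash\psi\Leftrightarrow\psi\in\tau_x.
\end{equation*}
The Boolean cases are clear. Further, $\square\psi\in\tau_x$ iff $\gamma(\psi)=1$ iff $\psi\in\tau_y$ for all $y$. Now let $x=\overline{u}$. If $K\psi\in\tau_x$, then $\psi$ holds throughout $Q(x)\times\omega$, so $(x,n)\vDash K\psi$. If $K\psi\in\varSigma\smallsetminus\tau_x$, choose $v\in R_0(u)$ with $\psi\notin\tau(v)$. Then $\psi$ fails at $(\overline{v},n)$, which lies in every member of $E_K(x,n)$. If $B\psi\in\tau_x$, then all members of $\delta_x$ contain $\psi$, so $\psi$ holds throughout $S(x)\times\omega$. If $B\psi\in\varSigma\smallsetminus\tau_x$, choose $v\in S_0(u)$ with $\psi\notin\tau(v)$. Then $\psi$ fails throughout $\{\overline{v}\}\times\omega$, which meets every member of $E_B(x,n)$. This finishes the induction. Some ultrafilter omits $\gamma(\varphi)$, so the frame refutes $\varphi$.

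As for decidability, the size of $X$ is bounded by a computable function of $\varphi$, and our assignment is constant on each column $\{x\}\times\omega$. Under any such assignment over a finite base, the truth value of a formula of modal depth $k$ is constant on each $\{x\}\times[k,\infty)$, by induction on the formula. So truth sets have finite descriptions, and these can be computed recursively. It suffices to test finitely many bases and assignments.
\end{proof}

Thus $\SW_0$ and $\SW_1$ are complete for full frames and incomplete for relational frames. On their relational frames $B=K=\square$, so the agent is infallible and fully introspective. The calculus draws no such conclusion from (AL):

\begin{theorem}\label{conservative}
$\SW_0$ has the same $\square$-free theorems as $\BKE+\text{(SB)}$, and $\SW_1$ has the same $\square$-free theorems as $\St$.
\end{theorem}

\begin{proof}
Let $\varphi$ be $\square$-free, let $\M$ validate (SB), and suppose $\gamma(\varphi)\notin u\in U$. Then $(U,U\times U,R_0,S_0)$ is a base. In its recession frame, assign $\{(v,n)\mid\gamma(p)\in v\}$ to each variable $p$. For $\square$-free $\psi$ of modal depth at most $n$, we have $(v,n)\vDash\psi$ iff $\gamma(\psi)\in v$. This follows by induction on $\psi$: at a level $n\ge1$, the operator $K$ inspects $R_0(v)\times[n-1,\infty)$, and $B$ inspects $S_0(v)$ at sufficiently high levels. So the frame refutes $\varphi$, and $\varphi\notin\SW_0$.

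If $\M$ also validates (PI) and (NI), then $vR_0v'$ implies $S_0(v)=S_0(v')$. Replace $U$ by the set of ultrafilters $R_0$-reachable from $u$. The base becomes uniform, and we get $\varphi\notin\SW_1$.
\end{proof}

\begin{remark}
Completeness for full frames does not extend to infinite sets of premises. Consider the formulas $\Diamond x_1$, $\neg\square x_0$ and $\square(x_n\rightarrow (x_0\wedge Kx_{n+1}))$ for $n\ge 1$. Any finitely many of them can be satisfied by final segments of $\omega$ over the one-element base. If all of them held in a full frame, then the union of the values of $x_1,x_2,\dots$ would violate (AL). A similar chain argument is used in \cite{san}.

Note also that knowledge is relational in recession frames. It is belief that needs non-principal filters, even in $\SW_1$, where $B\varphi$ is equivalent to $\Diamond K\varphi$.
\end{remark}

\section{Collapse on full frames}

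By the Church--Fitch argument \cite{fit}, the knowability thesis $\varphi\rightarrow\Diamond K\varphi$ implies that all truths are known. Principle (H) is weaker, and by Theorem \ref{sound} it does not yield that conclusion over $\SW_1$. On full frames it does.

\begin{theorem}\label{fitch}
A model of $\SW_0+\text{(H)}$ whose Boolean algebra is complete has only two elements. Hence $\SW_0+\text{(H)}$ and $\SW_2$ have a spurious collapse on full frames.
\end{theorem}

\begin{proof}
Let $y\neq 0$. We first find an element $a$ with $Ka\vee K\neg a\le y$. Define an increasing transfinite sequence by $d_0:=y$ and $d_{\xi+1}:=\hK d_\xi$, taking joins at limits. It stabilizes at some $d\neq0$ with $\hK d=d$. Then $\neg d$ is luminous, so $d=1$ by (AL). Put $l_\xi:=d_{\xi+1}\wedge\neg d_\xi$. The elements $y$ and $l_\xi$ are pairwise disjoint, and $d_\xi=y\vee\bigvee_{\eta<\xi}l_\eta$. So their join is $1$. Define recursively
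\begin{equation*}
a_\xi:=l_\xi\wedge\neg\hK\bigvee_{\eta<\xi}a_\eta,
\end{equation*}
and let $a$ be the join of all $a_\xi$. Then $a\wedge d_\xi=\bigvee_{\eta<\xi}a_\eta$, and therefore
\begin{equation*}
l_\xi\wedge a=l_\xi\wedge\neg\hK(a\wedge d_\xi).
\end{equation*}
This gives $l_\xi\wedge\neg a\le\hK a$, hence $l_\xi\wedge K\neg a=0$. Since $l_\xi\le\hK d_\xi=\hK(a\wedge d_\xi)\vee\hK(\neg a\wedge d_\xi)$, it also gives $l_\xi\wedge a\le\hK\neg a$, hence $l_\xi\wedge Ka=0$. Thus $Ka\vee K\neg a\le y$.

By (H), there is $b\in\{a,\neg a\}$ with $0\neq Kb\le y$. Using (SB) twice, we get $Kb\le Bb\le BKKb\le BKy$. So $Ky\neq 0$, and this holds for every $y\neq 0$. For any $c$, we have $K(c\wedge\neg Kc)\le Kc\wedge\neg Kc=0$, and so $c\wedge\neg Kc=0$. Thus every element is luminous. By (AL), there are only two elements.

The two-element model validates \eqref{col}. The collapse is spurious by Theorem \ref{sound}.
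\end{proof}

By an \textit{introspection principle} we mean any scheme $\mu\varphi\rightarrow\nu\varphi$, where $\mu$ and $\nu$ are finite strings of the symbols $\neg,\square,K,B$. Examples are (KK), (K5), (SB), (PI) and (NI).

\begin{theorem}\label{two}
Among the logics obtained from $\St$ by adding a set of introspection principles, and possibly (AL), exactly two have a spurious collapse on relational frames, namely $\SW_1$ and $\SW_2$. Only $\SW_2$ has a spurious collapse on full frames.
\end{theorem}

\begin{proof}
By Lemma \ref{twovalued}, $\SW_2=\SW_1+(\hB\varphi\rightarrow B\varphi)$. So both logics are of the stated form, and they behave as claimed by Theorems \ref{criterion}, \ref{sound} and \ref{fitch}. Any logic of this form with a spurious collapse contains $\SW_1$ by Theorem \ref{criterion}, and it has a model $\M$ with a witness $a$. It is therefore enough to show that an introspection principle $\mu\varphi\rightarrow\nu\varphi$ valid in $\M$ either belongs to $\SW_1$ or is equivalent to (H) over $\SW_1$.

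The operations $\square,K,B$ fix $0$ and $1$. Evaluating at $0$ and $1$ shows that the numbers of negations in $\mu$ and $\nu$ have the same parity. Replacing $\varphi$ by $\neg\varphi$ if necessary, we may assume that both strings are composed of $\square,K,B,\hB,\hK,\Diamond$.

Over $\SW_1$, each such string is equivalent to one of
\begin{equation}\label{normal}
\square,\quad\Diamond,\quad B,\quad\hB,\quad K^n,\quad\hK^n\qquad(n\ge 0).
\end{equation}
To see this, we check that the list is closed under prefixing an operator. The first four items take only the values $0$ and $1$, so a prefix does not change them. Let $n\ge 1$. Then $\square K^n=\square$ and $KK^n=K^{n+1}$. For $O\in\{B,\hB,\hK,\Diamond\}$ we have $OK^n=B$: if $Bc=1$, then $OK^nc\ge BK^nc=1$, and if $Bc=0$, then $K^nc=0$. The case of $\hK^n$ is dual.

So let $\mu$ and $\nu$ be in \eqref{normal}. We have $Ba=1$, so $K^na\notin\{0,1\}$ for all $n$. By (AL),
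\begin{equation*}
\square a<\dots<K^2a<Ka<a<1,
\end{equation*}
while all other items of \eqref{normal} take the value $1$ at $a$. Hence, if $\nu$ is $\square$ or some $K^n$ with $n\ge 0$, then $\mu$ occurs at or below $\nu$ in this chain, and the principle belongs to $\SW_1$. If $\mu$ is $\Diamond$ or some $\hK^n$ with $n\ge0$, argue dually with $\neg a$. In the remaining cases, $\mu$ is one of $\square,K^n,B,\hB$ and $\nu$ is one of $B,\hB,\hK^k,\Diamond$, with $n,k\ge 1$. Then $\mu\le\nu$ holds in all models, unless $\mu=\hB$ and $\nu=B$. That principle is equivalent to (H).
\end{proof}

\section{Complexity}

For arbitrary axioms, no such short list exists. To show this, we code Boolean algebras with operators into models that have a witness. All reductions are many-one reductions. We write SO for the set of valid sentences of second-order logic under the standard semantics.

\begin{definition}
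For $m\ge 1$, an $m$-algebra is a Boolean algebra with $0\neq 1$ and operations $f_0,\dots,f_{m-1}$ that preserve $0$ and $\vee$. It is full if its Boolean algebra is a powerset algebra. It is relational if, in addition, each $f_j$ preserves arbitrary unions. A specification is a universal first-order sentence in the language of $m$-algebras, for some $m$.
\end{definition}

\begin{fact}\label{cited}
\begin{enumerate}
\item (Berger \cite{ber}) The set of finite sets of Wang tiles that cannot tile $\omega\times\omega$ is $\Sigma^0_1$-complete.
\item (Thomason \cite{tho75}) SO is reducible to the set of pairs $(\chi,\chi')$ of unimodal formulas such that every Kripke frame validating $\chi$ validates $\chi'$.\footnote{By compactness, tiling the quadrant is equivalent to tiling the plane. Thomason treats the monadic second-order logic of one binary relation, to which SO reduces by the standard coding.}
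\end{enumerate}
\end{fact}

\begin{lemma}\label{spec}
The set of specifications true in no algebra is $\Sigma^0_1$-hard. SO is reducible to the set of specifications true in no full algebra, and to the set of those true in no relational algebra.
\end{lemma}

\begin{proof}
We may use constants, since any element $c$ is the value at $1$ of the operation $a\mapsto a\wedge c$.

Given a set of tiles, take operations $f,g$ and a constant $c_s$ for each tile $s$. The specification says that $f$ and $g$ are commuting Boolean endomorphisms, that $\bigvee_s c_s=1$, that $c_s\wedge fc_{s'}=0$ if $s'$ does not fit to the right of $s$, and that $c_s\wedge gc_{s'}=0$ if $s'$ does not fit above $s$. A tiling yields such an algebra on $Pow(\omega\times\omega)$, with $f$ and $g$ the inverse images under the two shifts. Conversely, take such an algebra and an ultrafilter $u$. We obtain a tiling by placing at $(i,j)$ a tile $s$ with $f^ig^jc_s\in u$.

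Given $(\chi,\chi')$, read the modal diamond as $f_0$. The specification says that $\chi=1$ for all values of its variables, that $\chi'\neq 1$ when its variables are replaced by constants, and that $f_0a\wedge b=0$ iff $a\wedge f_1b=0$, for all $a,b$. A Kripke frame validating $\chi$ and refuting $\chi'$ yields a relational algebra of this kind, where $f_1$ comes from the converse relation. Conversely, in a full algebra of this kind, $w\in f_0A$ iff $A$ meets $f_1\{w\}$. So $f_0$ is the diamond of a Kripke frame that validates $\chi$ and refutes $\chi'$.
\end{proof}

\begin{lemma}[Coding]\label{coding}
From a specification $\sigma$ one can compute formulas $\alpha_\sigma$ and $\beta_\sigma$ with the following properties.
\begin{enumerate}
\item If a model with a witness validates $\alpha_\sigma$ or $\beta_\sigma$, then $\sigma$ is true in some algebra. If the model comes from a full (relational) frame, this algebra is full (relational).
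\item If $\sigma$ is true in an algebra $\Alg$, then some frame with a witness validates (KK) and $\alpha_\sigma$. It is full (relational) if $\Alg$ is.
\item If $\sigma$ is true in an algebra $\Alg$, then some frame with a witness validates $\SW_1$ and $\beta_\sigma$. This frame depends only on $\Alg$, and it is full if $\Alg$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be in the language of $m$-algebras, with quantifier-free part $\theta$. Both formulas are built in the same way from an operator $D\in\{\hK,\hB\}$ and a formula $t(z)$ in a fresh variable $z$. These depend only on $m$ and are chosen below. Put
\begin{gather*}
y_0:=t(z),\qquad y_j:=D^jy_0\wedge\neg D^{j-1}y_0\quad(1\le j\le m),\\
G_j(x):=y_j\wedge Dx\quad(j\le m),\qquad F_j:=G_m\circ\dots\circ G_{j+1}\circ G_j\quad(j<m).
\end{gather*}
Translate terms $s$ into formulas $s^\circ$ by $x^\circ:=y_m\wedge x$, $0^\circ:=\bot$, $1^\circ:=y_m$, $(\neg s)^\circ:=y_m\wedge\neg s^\circ$ and $(f_js)^\circ:=F_j(s^\circ)$, commuting with $\wedge$ and $\vee$. Let $\theta^\circ$ result from $\theta$ by replacing each equation $s_1=s_2$ with $\square(s_1^\circ\leftrightarrow s_2^\circ)$. The formula we want is
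\begin{equation}\label{axiom}
(\Diamond Kz\wedge\neg\square z)\rightarrow(\Diamond y_m\wedge\theta^\circ).
\end{equation}

(i) Let $z$ denote an element of a model $\M$. If $y_m\neq 0$, then the interval $[0,y_m]$ with the operations $F_j$ is an $m$-algebra $\M[z]$. It is full (relational) if $\M$ comes from a full (relational) frame. Both sides of \eqref{axiom} take only the values $0$ and $1$. So $\M$ validates \eqref{axiom} iff, for every witness $z$, we have $y_m\neq 0$ and $\sigma$ is true in $\M[z]$. This proves (i).

For the other parts, represent $\Alg$ as a field of subsets of a set $X$, keeping it unchanged if it is full. Put $Y_n:=X\times\{n\}$ and $Y:=Y_0\cup\dots\cup Y_m$. Call a set $A$ \textit{admissible} if all its sections $A_n:=\{x\in X\mid(x,n)\in A\}$ belong to $\Alg$. For admissible $A\subseteq Y$, define $hA\subseteq Y$ by
\begin{equation*}
(hA)_j:=A_j\cup A_{j-1}\cup f_j(A_m)\qquad(0\le j\le m),
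\end{equation*}
where $A_{-1}$ and $f_m(A_m)$ are read as $\varnothing$. Then $A\subseteq hA$, and $h$ preserves $\varnothing$ and $\cup$. In both frames below, $Y\subseteq W$, the propositions are the admissible subsets of $W$, and the following hold:
\begin{itemize}
\item[(a)] $Y\cap DA=hA$ for admissible $A\subseteq Y$, and $DA=hA$ if moreover $A_m=\varnothing$,
\item[(b)] $t(z)=Y_0$ for every witness $z$.
\end{itemize}
These conditions imply that \eqref{axiom} is valid. Indeed, for a witness $z$ and $j\le m$, they give $D^jy_0=Y_0\cup\dots\cup Y_j$ and so $y_j=Y_j$. Let $Z\in\Alg$ and $j<m$. Then $G_j(Z\times\{m\})=f_j(Z)\times\{j\}$ and $G_{j+1}(Z\times\{j\})=Z\times\{j+1\}$. Hence $F_j(Z\times\{m\})=f_j(Z)\times\{m\}$, and $\M[z]$ is isomorphic to $\Alg$.

(ii) Let $W:=Y\cup\{e\}$ for a new world $e$. Put $KW:=W$, and $KA:=A\cap\{e\}$ for $A\neq W$. Put $\hB A:=h(A\cap Y)$ if $e\notin A$, and $\hB A:=h(A\cap Y)\cup Y_0\cup\{e\}$ if $e\in A$. Then $K$ preserves intersections and satisfies (KK), while $\hB$ preserves $\varnothing$, $\cup$ and $W$. For $A\neq\varnothing$, we have $\hB A\subseteq Y\cup A=\hK A$. So we have a frame, and it is full (relational) if $\Alg$ is. The set $\{e\}$ is a witness, and $Kz=\{e\}$ for every witness $z$. Thus (a) and (b) hold with $D:=\hB$ and $t(z):=\hB Kz\wedge\neg Kz$. This choice defines $\alpha_\sigma$.

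(iii) Let $W:=X\times\omega$. Call $A$ \textit{bounded} if it meets only finitely many $Y_n$. The \textit{height} of a non-empty bounded set is the largest such $n$. For unbounded $A$, put $\hB A:=\hK A:=W$. For bounded $A$, put $\hB A:=\varnothing$ and let $\hK A$ be the union of
\begin{itemize}
\item $h(A\cap Y)$,
\item $Y_0$, if $A$ meets $Y_{m+1}$,
\item $Y_{m+1}\cup\dots\cup Y_{n+1}$, if $A$ has height $n\ge m$.
\end{itemize}
Both operations preserve $\varnothing$, $\cup$ and $W$, and $A\cup\hB A\subseteq\hK A$. So we have a frame, which is full if $\Alg$ is. Since $B$ takes only the values $\varnothing$ and $W$, (PI) and (NI) hold. Since $\hK$ preserves boundedness, (SB) holds. Moreover, $\hK$ raises the height of a non-empty bounded set by exactly one. Its only fixed points are therefore $\varnothing$ and $W$, and (AL) holds. The witnesses are the complements of the non-empty bounded propositions. Condition (a) holds with $D:=\hK$.

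It remains to find $t$. Let $z$ be a witness. The set $\hK^m\neg z$ has height at least $m$. So $\hK^{m+1}\neg z$ includes $Y_{m+1}$, then $\hK^{m+2}\neg z$ includes $Y_0$, and $\hK^{2m+2}\neg z$ includes $Y$. By the third clause,
\begin{equation*}
q:=\hK^{2m+2}\neg z=Y_0\cup\dots\cup Y_n\quad\text{for some }n>m.
\end{equation*}
Now $\hK q\wedge\neg q=Y_{n+1}$ and $\hK Y_{n+1}=Y_{m+1}\cup\dots\cup Y_{n+2}$. Hence
\begin{equation*}
r:=q\wedge\neg\hK(\hK q\wedge\neg q)=Y.
\end{equation*}
Finally, $\hK r\wedge\neg r=Y_{m+1}$ and $Y\cap\hK Y_{m+1}=Y_0$. So (b) holds with $t(z):=r\wedge\hK(\hK r\wedge\neg r)$. This choice defines $\beta_\sigma$.
\end{proof}

\begin{theorem}\label{complexity}
For each logic $L$ below, the table gives the complexity of the set of formulas $\alpha$ such that $L+\alpha$ collapses in the indicated sense. The entry SO means many-one equivalent to SO.
\begin{center}
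\small\upshape
\begin{tabular}{l|c|c|c}
$L$ & provably & on full frames & on relational frames\\ \hline
$\BKE$ & $\Sigma^0_1$-complete & SO & SO\\
$\BKE+\text{(KK)}$ & $\Sigma^0_1$-complete & SO & SO\\
$\St$ & $\Sigma^0_1$-complete & SO & NP-complete\\
$\St+\text{(KK)}$ & NP-complete & NP-complete & NP-complete\\
$\BKE+\text{(K5)}$ & NP-complete & NP-complete & NP-complete
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Provable collapse is in $\Sigma^0_1$. Full frames can be described in second-order logic with a sort of worlds, a sort of propositions, a membership relation and function symbols for $K$ and $B$. One says that each set of worlds is the extension of exactly one proposition. Being relational, and validating a given formula, are expressible in this language. Since $L$ has finitely many schemes, both semantic problems reduce to SO.

Let $L$ be one of the first two logics. By Fact \ref{algebraic} and Lemma \ref{coding}(i),(ii), $L+\alpha_\sigma$ collapses provably iff $\sigma$ is true in no algebra. Likewise, it collapses on full (relational) frames iff $\sigma$ is true in no full (relational) algebra. So Lemma \ref{spec} gives the lower bounds in the first two rows. For the first two entries of the third row, use $\beta_\sigma$ and Lemma \ref{coding}(i),(iii) in the same way.

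For the remaining entries, Theorem \ref{criterion} and Corollary \ref{introspective} show that $L+\alpha$ collapses iff $\alpha$ is refuted in each of those frames among $\F_1,\F_2$ that validate $L$. This condition is in NP. For hardness, let $\alpha$ be free of $\square,K,B$. If $\alpha$ is a tautology, then $\F_1$ validates $L+\alpha$, and there is no collapse. Otherwise, $L+\alpha$ is inconsistent and collapses in every sense.
\end{proof}

\begin{corollary}
\begin{enumerate}
\item The set of formulas $\alpha$ such that $\St+\alpha$ has a spurious collapse on relational frames is $\Pi^0_1$-complete.
\item There are $2^{\aleph_0}$ extensions of $\SW_1$, each complete for full frames and with a spurious collapse on relational frames, such that any two of them together collapse provably.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The set is in $\Pi^0_1$ by Theorem \ref{complexity}. The logic $\St+\text{(AL)}+\beta_\sigma$ always collapses on relational frames. By Lemma \ref{coding}, this collapse is spurious iff $\sigma$ is true in some algebra. Now apply Lemma \ref{spec}.

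(ii) For $I\subseteq\omega$, consider the full $2$-algebra on $Pow(\omega)$ with $f_0A:=\{n+1\mid n\in A\}$ and $f_1A:=A\cap I$. Let $L_I$ be the set of formulas valid in the full frame that Lemma \ref{coding}(iii) assigns to it. Then $L_I\supseteq\SW_1$, and the frame has a witness, so the collapse of $L_I$ on relational frames is spurious. Let $\sigma_n$ be the sentence $f_1(f_0^n1\wedge\neg f_0^{n+1}1)\neq 0$. It is true in our algebra iff $n\in I$. Both $\sigma_n$ and $\neg\sigma_n$ are specifications. If $n\in I\smallsetminus J$, then $\beta_{\sigma_n}\in L_I$ and $\beta_{\neg\sigma_n}\in L_J$. A model $\M$ validating both formulas has no witness $z$, since $\M[z]$ would satisfy $\sigma_n$ and $\neg\sigma_n$. Hence $L_I+L_J$ collapses provably, and in particular $L_I\neq L_J$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bbi} L. Beklemishev, G. Bezhanishvili and T. Icard, \textit{On topological models of GLP}, in: R. Schindler (ed.), Ways of Proof Theory, Ontos, 2010.

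\bibitem{ben} J. van Benthem, \textit{Two simple incomplete modal logics}, Theoria 44, 25--37, 1978.

\bibitem{ber} R. Berger, \textit{The undecidability of the domino problem}, Memoirs of the American Mathematical Society 66, 1966.

\bibitem{blok} W. J. Blok, \textit{On the degree of incompleteness of modal logics (abstract)}, Bulletin of the Section of Logic 7(4), 167--175, 1978.

\bibitem{chazak} A. Chagrov and M. Zakharyaschev, \textit{Modal Logic}, Clarendon Press, Oxford, 1997.

\bibitem{ding} Y. Ding, \textit{On the logic of belief and propositional quantification}, Journal of Philosophical Logic 50, 1143--1198, 2021.

\bibitem{fit} F. B. Fitch, \textit{A logical analysis of some value concepts}, Journal of Symbolic Logic 28(2), 135--142, 1963.

\bibitem{gab} D. M. Gabbay, \textit{A normal logic that is complete for neighborhood frames but not for Kripke frames}, Theoria 41, 148--153, 1975.

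\bibitem{ger} M. Gerson, \textit{The inadequacy of the neighbourhood semantics for modal logic}, Journal of Symbolic Logic 40(2), 141--148, 1975.

\bibitem{hoek} W. van der Hoek, \textit{Systems for knowledge and belief}, Journal of Logic and Computation 3(2), 173--195, 1993.

\bibitem{hollit} W. H. Holliday and T. Litak, \textit{Complete additivity and modal incompleteness}, The Review of Symbolic Logic 12(3), 487--535, 2019.

\bibitem{ksz} S. Kikot, I. Shapirovsky and E. Zolin, \textit{Completeness of logics with the transitive closure modality and related logics}, arXiv:2011.02205, 2020.

\bibitem{lewpin} S. Lewitzka and V. Pinto, \textit{Belief, knowledge and evidence}, arXiv:2304.01283, 2023.

\bibitem{lit} T. Litak, \textit{Modal incompleteness revisited}, Studia Logica 76(3), 329--342, 2004.

\bibitem{mak} D. Makinson, \textit{A normal modal calculus between T and S4 without the finite model property}, Journal of Symbolic Logic 34(1), 35--38, 1969.

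\bibitem{san} L. Santocanale, \textit{Completions of $\mu$-algebras}, Annals of Pure and Applied Logic 154(1), 27--50, 2008.

\bibitem{sta} R. Stalnaker, \textit{On logics of knowledge and belief}, Philosophical Studies 128(1), 169--199, 2006.

\bibitem{tak} T. Takahashi, \textit{Decidability of being a union-splitting}, arXiv:2510.14520, 2025.

\bibitem{tho74} S. K. Thomason, \textit{An incompleteness theorem in modal logic}, Theoria 40, 30--34, 1974.

\bibitem{tho75} S. K. Thomason, \textit{Reduction of second-order logic to modal logic}, Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik 21, 107--114, 1975.

\bibitem{tho82} S. K. Thomason, \textit{Undecidability of the completeness problem of modal logic}, Banach Center Publications 9, 341--345, 1982.

\bibitem{wil} T. Williamson, \textit{Knowledge and its Limits}, Oxford University Press, 2000.

\end{thebibliography}

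\end{document}
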